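\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aeps}{\mathcal{A}_{\eps}}
\newcommand{\CPI}{\mathsf{C}_{\mathrm{PI}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Hitting Times of Langevin Dynamics:\\ A Short Proof via a Corrected Lyapunov Potential}
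\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long Stochastic Gradient Langevin Dynamics (SGLD) takes to reach an $\eps$-suboptimal point of a non-convex function. Chen, Sekhari and Sridharan bounded this time when the gradient is $s$-H\"older, the function is dissipative, the Gibbs measure satisfies a Poincar\'e Inequality, and an associated Lyapunov potential is regular.

We give a short proof of their theorem. Adding a small multiple of the Moreau envelope of the objective to their potential cancels the only unbounded discretization error. The theorem then follows from one drift inequality, with no moment estimates on the iterates and no cases on $s$. The same argument shows that 1) dissipativity is unnecessary, 2) the gradient noise needs only bounded variance, and 3) the exponent $2+s/2$ in their rate can be replaced by $2$ for every $s\in[0,1]$.
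\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F:\R^d\to\R$ be continuously differentiable and possibly non-convex, with a global minimizer $w^\star$, and normalize $F(w^\star)=0$. Given a tolerance $\eps>0$, the task is to reach the set
\[
\Aeps=\{w: F(w)\le\eps\}
\]
using unbiased estimates $\nabla f(w;z)$ of $\nabla F(w)$. \emph{Stochastic Gradient Langevin Dynamics} (SGLD), with step size $\eta$ and inverse temperature $\beta$, starts at a point $w_0$ and iterates
\begin{equation}\label{eq:sgld}
w_{t+1}=w_t-\eta\nabla f(w_t;z_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,2\eta\beta^{-1}I_d).
\end{equation}
The samples $z_t$ are identically distributed, and all the $z_t,\xi_t$ are independent. With exact gradients this is \emph{Gradient Langevin Dynamics} (GLD). Both discretize the \emph{Langevin Diffusion}
\begin{equation}\label{eq:sde}
\dd w(t)=-\nabla F(w(t))\,\dd t+\sqrt{2\beta^{-1}}\,\dd B(t),
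\end{equation}
whose stationary law is the Gibbs measure $\mu_\beta=e^{-\beta F}/Z$. The following condition measures how quickly the diffusion explores $\mu_\beta$.

\begin{definition}
The measure $\mu_\beta$ satisfies a \emph{Poincar\'e Inequality} with constant $\CPI(\mu_\beta)$ if $\Var_{\mu_\beta}(\varphi)\le\CPI(\mu_\beta)\int\nrm{\nabla\varphi}^2\dd\mu_\beta$ for all smooth $\varphi\in L^2(\mu_\beta)$. We write $K=\max\{\CPI(\mu_\beta),2\}$.
\end{definition}

Most global guarantees for \eqref{eq:sgld} pass through convergence in distribution \citep{rrt,xu,zou,naldi}. Hitting times were brought to the analysis of SGLD by \citet{zlc}, who applied them to finding approximate local minima. \citet{css} bounded the hitting time of $\Aeps$ itself. Their Lyapunov potential is an exponential moment of the hitting time of the diffusion, which is finite under a Poincar\'e Inequality \citep{cgz,kulik,cg}. Assuming that this potential is regular, and taking $\beta=\widetilde\Theta(d/\eps)$, their main theorem says that GLD and SGLD reach $\Aeps$ with probability $1-\delta$ after
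\begin{equation}\label{eq:old}
\widetilde O\Big(\max\big\{d^3K^3,\ (dK/\eps)^{2+s/2}\big\}\log(1/\delta)\Big)
\end{equation}
gradient evaluations. Here $s$ is the H\"older exponent of $\nabla F$, and for $s=1$ they improve $2+s/2$ to $2$. These are their Theorems 2.2--2.4, which their appendix combines into one formal statement.

Most of the work in their discrete-time proof goes into the Taylor error, which involves $\nrm{\nabla F(w_t)}^2$ and $\nrm{\nabla F(w_t)}^3$. To control it they assume dissipativity and bound the second and fourth moments of the iterates. This takes a continuous-time interpolation, It\^o's formula and Gaussian integration by parts, with a further case analysis for $s=1$ and a separate treatment of $s=0$.

\subsection{Our Contributions}\label{subsec:contributions}

We show that it is unnecessary to know where the iterates are.
\begin{enumerate}
\item Theorem~\ref{thm:hit} bounds the expected hitting time of SGLD. Its proof adds two one-step inequalities, in which the gradient terms cancel, and sums over time. The moment analysis is replaced by the expansion of two squares (Lemma~\ref{lem:U}).
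\item Theorem~\ref{thm:main} deduces the theorem of \citet{css} in all of its cases, with fewer assumptions and a rate that is never worse; see Table~\ref{tab:compare}.
\item Theorem~\ref{thm:cts} and Lemma~\ref{lem:gen} supply the continuous-time facts. These are known. We give short proofs, which avoid the entropy estimates and Dirichlet problems used by \citet{css}. No result of that paper is used in ours.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
 & \textbf{This paper} & \textbf{\citet{css}}\\
\midrule
Rate, $s\in\{0,1\}$ & $\max\{d^3K^3,(dK/\eps)^2\}$ & $\max\{d^3K^3,(dK/\eps)^2\}$\\
Rate, $0<s<1$ & $\max\{d^3K^3,(dK/\eps)^2\}$ & $\max\{d^3K^3,(dK/\eps)^{2+s/2}\}$\\
Dissipativity of $F$ & not needed & needed if $s>0$\\
Gradient noise & bounded variance & sub-Gaussian norm\\
Each $\nabla f(\cdot;z)$ & no further condition & H\"older and dissipative\\
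Regularity of the potential & Assumption~\ref{ass:phi} & the same\\
\bottomrule
\end{tabular}
\caption{Assumptions and gradient complexity, in $\widetilde O$ notation, for $\beta=\widetilde\Theta(d/\eps)$.}
\label{tab:compare}
\end{table}

Our proof relates to earlier work as follows.
\begin{enumerate}
\item The potential, and the plan of Taylor expanding a concave function of it, come from \citet{css}, who extend a device of \citet{desa}. The final summation is Foster's criterion \citep[Chapter 11]{mt}.
\item \citet{dd} used the Moreau envelope as a potential for stochastic subgradient methods, and \citet{fhl} use a version of it for SGD on H\"older smooth functions. For non-convex objectives, those works find near-stationary points. Adding a small correction to a Lyapunov function is also a classical idea \citep{ky}. Our contribution is to use the envelope as that correction in a global hitting time bound.
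\item We know of no other proof of \eqref{eq:old}. Among later works, \citet{naldi} bound the expected excess risk of smooth dissipative objectives in terms of the log-Sobolev constant, and \citet{km} analyze restarts in continuous time. Neither needs Assumption~\ref{ass:phi}, and their guarantees are of a different form.
\end{enumerate}

\paragraph{Notation.}
Vectors carry the Euclidean norm and tensors the operator norm. We write $\mathbb B(x,r)$ for the open ball, and $D=\{F>\eps\}$ for the complement of $\Aeps$. The hitting time of $\Aeps$ is $\tau$ for the diffusion and $N=\inf\{t\ge0:w_t\in\Aeps\}$ for the iterates. Under $\E_w$ and $\Prob_w$ the diffusion starts at $w$. Its generator is
\[
\cL\varphi=-\ip{\nabla F}{\nabla\varphi}+\beta^{-1}\Delta\varphi .
\]
The symbol $O$ hides only universal constants. As in \citet{css}, $\widetilde O$ also hides logarithms, the constants in the assumptions, and quantities that depend on $w_0$.

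\section{Lyapunov Potentials and Hitting Times}\label{sec:main}

\subsection{Our Strategy}\label{subsec:strategy}

The starting point is the function $\Phi(w)=\E_w[e^{\lambda\tau}]$. The Poincar\'e Inequality determines how large $\lambda$ may be.

\begin{theorem}\label{thm:cts}
Suppose $\nabla F$ is H\"older with constant $L$ (Assumption~\ref{ass:holder} below), and $\mu_\beta$ satisfies a Poincar\'e Inequality and has second moment at most $S$. Take $S\ge1$ and $\beta L\ge1$,\footnote{Both $S$ and $L$ are upper bounds and may be enlarged. Condition \eqref{eq:temp} is the one in \citet{css}. Some such normalization is implicit there too, since otherwise the logarithm could be negative.} and suppose
\begin{equation}\label{eq:temp}
\eps\ge\frac{2d}{\beta}\log(4\pi e\beta LdS).
\end{equation}
Then $\mu_\beta(\Aeps)\ge\frac12$, so that
\begin{equation}\label{eq:lambda}
\lambda:=\frac{\mu_\beta(\Aeps)}{4\beta K}\in\Big[\frac1{8\beta K},\frac1{4\beta K}\Big].
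\end{equation}
If moreover $F\in C^\infty$,\footnote{\citet{css} presume enough smoothness of $F$ for this step as well. We use it nowhere else.} then $\E_w[e^{\lambda\tau}]<\infty$ for every $w$.
\end{theorem}

On $D$ we have $\cL\Phi=-\lambda\Phi$. Under the regularity assumption below, a concave function $V$ of $\Phi$ has second and third derivatives bounded by a constant $H$, and satisfies $\cL V\le-\lambda/2$ on $D$. Let $q=\E\nrm{\nabla f(w;z)}^2$. Taylor's formula shows that one step from $w\in D$ changes $V$, on average, by at most
\[
-\tfrac12\eta\lambda+5H\eta^2q+7H(\eta d/\beta)^{3/2}.
\]
The difficulty is that $q$ is unbounded in $w$.

Where $q$ is large, however, the algorithm should be descending quickly, and this descent can pay for the error. We measure it with the Moreau envelope
\begin{equation}\label{eq:U}
U(w)=\min_{y\in\R^d}\Big\{F(y)+\frac L2\nrm{w-y}^2\Big\},\qquad 0\le U\le F.
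\end{equation}
Unlike $F$, the envelope has a quadratic upper bound at every point, whatever the value of $s$. We will see that one step changes $U$, on average, by at most $-\frac14\eta q+\frac12\eta G^2$ for a constant $G$. Hence $q$ disappears from the drift of
\[
\Psi=V+20H\eta\,U .
\]
For small $\eta$, the non-negative function $\Psi$ therefore loses $\eta\lambda/4$ per step, on average, until $\Aeps$ is reached.

\subsection{Results}\label{subsec:results}

We keep the regularity assumption that \citet{css} place on the potential.

\begin{assumption}[Self-bounding regularity at rate $\lambda$]\label{ass:phi}
There is a $C^3$ function $\Phi:\R^d\to[0,\infty)$ with $\Phi(w)=\E_w[e^{\lambda\tau}]$ for $w\in D$, and there are $A\ge1$ and $p\in[0,1]$, such that
\[
\nrm{\nabla^k\Phi(w)}\le A\,(1+\Phi(w))^p\qquad\text{for all }w\in\R^d\text{ and }k=1,2,3.
\]
\end{assumption}

Of their two conditions on $F$, we keep only the first.

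\begin{assumption}[H\"older gradient]\label{ass:holder}
For some $L>0$ and $s\in[0,1]$, we have $\nrm{\nabla F(x)-\nabla F(y)}\le L\nrm{x-y}^s$ for all $x,y$.
\end{assumption}

The case $s=0$ covers Lipschitz $F$. For the oracle, we ask for two moments.

\begin{assumption}[Bounded variance]\label{ass:noise}
For all $w$, $\E\nabla f(w;z)=\nabla F(w)$ and $\E\nrm{\nabla f(w;z)-\nabla F(w)}^2\le\sigma^2$.
\end{assumption}

GLD is the case $\sigma=0$. The tail bound $\Prob(\nrm{\nabla f-\nabla F}\ge r)\le e^{-r^2/\sigma^2}$ assumed by \citet{css} gives this variance bound upon integration. From now on set
\begin{equation}\label{eq:consts}
V(w)=\int_0^{\Phi(w)}\frac{\dd r}{(1+r)^p},\qquad H=A+5pA^3,\qquad G^2=L^2+\sigma^2+\frac{2Ld}\beta .
\end{equation}

\begin{theorem}\label{thm:hit}
Let $\eps,\beta,\lambda>0$, and suppose Assumptions~\ref{ass:phi}, \ref{ass:holder} and \ref{ass:noise} hold. Run \eqref{eq:sgld} with
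\begin{equation}\label{eq:eta}
\eta=\min\Big\{\frac1{2L},\ \frac{\lambda}{80HG^2},\ \frac{\lambda^2\beta^3}{56^2H^2d^3}\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:hit}
\E N\le\frac{4V(w_0)}{\eta\lambda}+\frac{80HF(w_0)}{\lambda}.
\end{equation}
\end{theorem}

Inserting the rate $\lambda$ given by the Poincar\'e Inequality yields the main theorem.

\begin{theorem}\label{thm:main}
Let $\mu_\beta$ and $\eps$ be as in Theorem~\ref{thm:cts}. Suppose Assumptions~\ref{ass:holder} and \ref{ass:noise} hold, and Assumption~\ref{ass:phi} holds with the $\lambda$ of \eqref{eq:lambda}, or with any $\lambda\ge1/(8\beta K)$. Then GLD and SGLD with step size \eqref{eq:eta} reach $\Aeps$ with probability at least $0.8$ within
\begin{equation}\label{eq:T}
T=O\Big(V(w_0)\big[H^2d^3K^3+H(L^2+\sigma^2)\beta^2K^2\big]+HF(w_0)\beta K\Big)
\end{equation}
steps. In particular, let $\beta=\widetilde\Theta(d/\eps)$ and $0<\delta\le\frac12$. With probability at least $1-\delta$, independent runs from $w_0$ reach $\Aeps$ using a total of
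\[
\widetilde O\Big(\max\Big\{d^3K^3,\ \frac{d^2K^2}{\eps^2}\Big\}\log\frac1\delta\Big)
\]
gradient or stochastic gradient evaluations.
\end{theorem}

This contains Theorems 2.2 and 2.3 of \citet{css}. Their Theorem 2.4 concerns $s=1$ and $\ip{w}{\nabla F(w)}\ge m\nrm w^2-b$. In that setting, for $\beta\ge2/m$, the measure $\mu_\beta$ satisfies a Poincar\'e Inequality and has second moment at most $(b+d/\beta)/m$ \citep{rrt}, so that theorem is included too. Appendix~\ref{app:compare} checks that \eqref{eq:T} also recovers the dependence on the problem constants in their formal statement.

\begin{remark}
Assumption~\ref{ass:phi} is a standing hypothesis of \citet{css}, and their formal statement retains it for every $s$, including $s=1$. In both papers, $A$ and $\Phi(w_0)$ may vary with $d$, $\beta$ and $\eps$. For this reason \eqref{eq:T} displays the dependence on them.
\end{remark}

\appendix

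\section{Setup for the Proofs}\label{app:setup}

Appendix~\ref{app:cts} treats the diffusion, and Appendix~\ref{app:discrete} treats the algorithm. Since $\nabla F(w^\star)=0$, Assumption~\ref{ass:holder} gives
\begin{equation}\label{eq:growth}
\nrm{\nabla F(w)}\le L\nrm{w-w^\star}^s,\qquad F(w)\le L\nrm{w-w^\star}^{1+s}.
\end{equation}
The drift of \eqref{eq:sde} is thus continuous with at most linear growth. Hence \eqref{eq:sde} has a non-explosive solution, unique in law, which is a strong Markov process \citep[Chapter 10]{sv}. Let $P_t$ be its semigroup.

For the last assertion of Theorem~\ref{thm:cts} only, we use two textbook facts, valid for $F\in C^\infty$.
\begin{enumerate}
\item[(a)] The Poincar\'e Inequality implies $\Var_{\mu_\beta}(P_t\varphi)\le e^{-2t/(\beta\CPI(\mu_\beta))}\Var_{\mu_\beta}(\varphi)$ for all $\varphi\in L^2(\mu_\beta)$ \citep[Theorem 4.2.5]{bgl}.
\item[(b)] For every $w$ and $t>0$, the law of $w(t)$ under $\Prob_w$ has a density with respect to $\mu_\beta$, and this density lies in $L^2(\mu_\beta)$ \citep[Chapter 7]{grig}.
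\end{enumerate}

\section{Proofs for Continuous Time}\label{app:cts}

\subsection{Proof of Theorem~\ref{thm:cts}}

The first assertion is a comparison of two balls. The second is the familiar bound on the chance that a random walk on an expander stays inside a set \citep{aks}, applied to the diffusion at times $\beta K,2\beta K,\dots$.

\begin{proof}
Let $r=1/(\beta L)\le1$ and $R=2\sqrt S$. By \eqref{eq:growth}, $\beta F\le1$ on $\mathbb B(w^\star,r)$, so $Z\ge e^{-1}\vol\mathbb B(0,r)$. By Markov's inequality, $\mu_\beta(\nrm w\ge R)\le\frac14$. Therefore
\[
\mu_\beta(D)\le\frac14+\frac{e^{-\beta\eps}\vol\mathbb B(0,R)}{Z}\le\frac14+e^{1-\beta\eps}\big(2\beta L\sqrt S\big)^d\le\frac12,
\]
because \eqref{eq:temp} implies $e^{\beta\eps}\ge(8e\beta L\sqrt S)^d$.

Now let $h=\beta K$ and $Q\varphi=\mathbf 1_DP_h\varphi$, and let $\nrm\cdot_2$ be the norm of $L^2(\mu_\beta)$. If $\varphi$ vanishes off $D$, its mean $\bar\varphi$ satisfies $\bar\varphi^2\le\frac12\nrm\varphi_2^2$ by Cauchy--Schwarz. Since $P_h$ preserves means, (a) gives
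\[
\nrm{Q\varphi}_2^2\le\bar\varphi^2+e^{-2}\big(\nrm\varphi_2^2-\bar\varphi^2\big)\le\kappa^2\nrm\varphi_2^2,\qquad \kappa^2:=\frac{1+e^{-2}}2<e^{-1/2}.
\]
By the Markov property, (b) and Cauchy--Schwarz, there is $c_w<\infty$ such that
\[
\Prob_w\big(\tau>(n+1)h\big)\le(P_hQ^n\mathbf 1_D)(w)\le c_w\kappa^n\qquad\text{for all }n\ge0.
\]
As $e^{\lambda h}\kappa\le e^{1/4}\kappa<1$, summing a geometric series gives $\E_w[e^{\lambda\tau}]<\infty$.
\end{proof}

\subsection{The Equation for the Potential}

\begin{lemma}\label{lem:gen}
Under Assumptions~\ref{ass:phi} and \ref{ass:holder}, we have $\Phi\ge1$ and $\cL\Phi=-\lambda\Phi$ on $D$.
\end{lemma}

\begin{proof}
The first claim holds because $\tau\ge0$. Fix $w\in D$ and a ball around $w$ whose closure lies in the open set $D$. Its exit time $\zeta$ satisfies $0<\zeta\le\tau$. The strong Markov property and then It\^o's formula give
\[
\Phi(w)=\E_w\big[e^{\lambda(t\wedge\zeta)}\Phi(w(t\wedge\zeta))\big]=\Phi(w)+\E_w\int_0^{t\wedge\zeta}e^{\lambda r}(\lambda\Phi+\cL\Phi)(w(r))\,\dd r .
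\]
The function $\lambda\Phi+\cL\Phi$ is continuous, and bounded on the ball. Cancel $\Phi(w)$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\section{Proofs for Section~\ref{subsec:results}}\label{app:discrete}

\subsection{Proofs of Theorems~\ref{thm:hit} and \ref{thm:main}}

Assumptions~\ref{ass:phi}--\ref{ass:noise} are in force. Fix $w$, and write one step of \eqref{eq:sgld} as $w\mapsto w+u$, where $u=a+\xi$ and $a=-\eta\nabla f(w;z)$. With $q=\E\nrm{\nabla f(w;z)}^2$, we have
\begin{equation}\label{eq:step}
\E u=-\eta\nabla F(w),\qquad \E\nrm u^2=\eta^2q+\frac{2\eta d}\beta,\qquad q\le\nrm{\nabla F(w)}^2+\sigma^2 .
\end{equation}

We begin with $V$. As in Lindeberg's proof of the central limit theorem, we bound the Taylor remainder by the smaller of a square and a cube. This way only the Gaussian part of the step is ever cubed.

\begin{lemma}\label{lem:V}
If $w\in D$, then
\[
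\E V(w+u)-V(w)\le-\tfrac12\eta\lambda+5H\eta^2q+7H(\eta d/\beta)^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $Y=1+\Phi\ge1$. Differentiating along any line at unit speed,
\[
V''=\frac{\Phi''}{Y^p}-\frac{p\,(\Phi')^2}{Y^{p+1}},\qquad
V'''=\frac{\Phi'''}{Y^p}-\frac{3p\,\Phi'\Phi''}{Y^{p+1}}+\frac{p(p+1)(\Phi')^3}{Y^{p+2}}.
\]
Each derivative of $\Phi$ here is at most $AY^p$ in absolute value, and $p\le1\le A$. So $|V''|$ and $|V'''|$ are at most $A+3pA^2+2pA^3\le H$ everywhere. Also, on $D$, Lemma~\ref{lem:gen} gives
\[
\cL V=\frac{\cL\Phi}{Y^p}-\frac{p\nrm{\nabla\Phi}^2}{\beta Y^{p+1}}\le-\frac{\lambda\Phi}{1+\Phi}\le-\frac\lambda2 .
\]
Taylor's formula, at orders two and three, yields
\[
V(w+u)-V(w)\le\ip{\nabla V(w)}{u}+\tfrac12\ip{\nabla^2V(w)u}{u}+H\min\big\{\nrm u^2,\tfrac16\nrm u^3\big\}.
\]
Since $\xi$ is independent of $a$, centered, and has covariance $2\eta\beta^{-1}I_d$, the first two terms on the right have total expectation
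\[
\eta\,\cL V(w)+\tfrac12\E\ip{\nabla^2V(w)a}{a}\le-\tfrac12\eta\lambda+\tfrac12H\eta^2q .
\]
Either $\nrm u\le2\nrm a$ or $\nrm u\le2\nrm\xi$, so the minimum is at most $4\nrm a^2+\frac43\nrm\xi^3$. Finally, $\E\nrm a^2=\eta^2q$ and
\[
\E\nrm\xi^3\le\big(\E\nrm\xi^2\,\E\nrm\xi^4\big)^{1/2}=(2\eta/\beta)^{3/2}d\sqrt{d+2}\le5(\eta d/\beta)^{3/2}.
\]
Adding these bounds proves the lemma.
\end{proof}

The next lemma takes the place of all moment estimates. It needs neither uniqueness of the minimizer in \eqref{eq:U} nor differentiability of $U$.

\begin{lemma}\label{lem:U}
If $\eta\le1/(2L)$, then for every $w\in\R^d$,
\[
\E U(w+u)-U(w)\le-\tfrac14\eta q+\tfrac12\eta G^2 .
\]
\end{lemma}

\begin{proof}
As $F$ is continuous and non-negative, the minimum defining $U(w)$ is attained at some $y$. The first-order condition says that $v:=L(w-y)$ equals $\nabla F(y)$. Using the same $y$ as a candidate at $w+u$,
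\begin{equation}\label{eq:upper}
U(w+u)\le F(y)+\tfrac L2\nrm{w+u-y}^2=U(w)+\ip vu+\tfrac L2\nrm u^2 .
\end{equation}
By Assumption~\ref{ass:holder} and the inequality $r^{2s}\le1+r^2$,
\[
\nrm{\nabla F(w)-v}^2\le L^2\nrm{w-y}^{2s}\le L^2+\nrm v^2 .
\]
Expand the left side and cancel $\nrm v^2$ to get
\[
2\ip{v}{\nabla F(w)}\ge\nrm{\nabla F(w)}^2-L^2\ge q-\sigma^2-L^2 .
\]
Now take expectations in \eqref{eq:upper} and use \eqref{eq:step}:
\[
\E U(w+u)-U(w)\le-\frac\eta2\big(q-\sigma^2-L^2\big)+\frac{L\eta^2q}2+\frac{L\eta d}\beta=-\frac\eta2(1-L\eta)\,q+\frac\eta2G^2 .
\]
Since $L\eta\le\frac12$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
Let $\Psi=V+20H\eta U\ge0$. Add $20H\eta$ times Lemma~\ref{lem:U} to Lemma~\ref{lem:V}. The terms in $q$ cancel, and for every $w\in D$,
\[
\E\Psi(w+u)-\Psi(w)\le-\frac{\eta\lambda}2+10H\eta^2G^2+7H\Big(\frac{\eta d}\beta\Big)^{3/2}\le-\frac{\eta\lambda}4,
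\]
because \eqref{eq:eta} makes each error term at most $\eta\lambda/8$. The event $\{N>t\}$ is determined by $w_0,\dots,w_t$, and on it $w_t\in D$. Hence
\[
\E\Psi(w_{(t+1)\wedge N})\le\E\Psi(w_{t\wedge N})-\frac{\eta\lambda}4\,\Prob(N>t),
\]
and by induction these expectations are finite. Summing over $t\ge0$ and using $\Psi\ge0$ and $U\le F$,
\[
\frac{\eta\lambda}4\,\E N\le\Psi(w_0)\le V(w_0)+20H\eta F(w_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be five times the right side of \eqref{eq:hit}. Markov's inequality gives $\Prob(N>T)\le\frac15$. Since $1/\lambda\le8\beta K$,
\begin{align*}
\frac1{\eta\lambda}&=\max\Big\{\frac{2L}\lambda,\ \frac{80HG^2}{\lambda^2},\ \frac{56^2H^2d^3}{(\beta\lambda)^3}\Big\}\\
&=O\big(L\beta K+HLd\beta K^2+H(L^2+\sigma^2)\beta^2K^2+H^2d^3K^3\big).
\end{align*}
The last two terms absorb the first two, as $H\ge1$ and $L\beta K\le Ld\beta K^2\le L^2\beta^2K^2+d^2K^2$. This proves \eqref{eq:T}. Each step uses one oracle call, and $\lceil\log_5(1/\delta)\rceil$ independent runs all fail with probability at most $\delta$.
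\end{proof}

\subsection{Details for Comparison to Earlier Constants}\label{app:compare}

The proofs are complete. Here we check only that the term $HF(w_0)\beta K$ in \eqref{eq:T} loses nothing against the explicit constants of \citet{css}.

We may assume $w_0\in D$, so that $V(w_0)\ge\log(1+\Phi(w_0))\ge\log2$. Following their normalization, take $L,\sigma\ge1$ and put $\bar B=\max\{L,L\nrm{w^\star},\sigma\}$. In their notation, the prefactor of their bound is at least $C_0(ABM)^2$, where $B=\bar B$, $C_0\ge V(w_0)$, and $AM\ge H(1+\nrm{w_0}^{2s})$. So in every case their bound on the number of steps is at least
\begin{equation}\label{eq:theirs}
V(w_0)\,H^2\bar B^2\big(1+\nrm{w_0}^{2s}\big)\max\{\beta K,\ d^3K^3,\ \beta^2K^2\}.
\end{equation}

Let $\rho\le\nrm{w_0-w^\star}$ be the distance from $w_0$ to $\Aeps$. By \eqref{eq:growth}, $\nrm{\nabla F}\le\Gamma:=L(2\nrm{w_0-w^\star})^s$ on $\mathbb B(w_0,\rho)$. Let $\zeta\le\tau$ be the exit time of the diffusion from this ball. Jensen's inequality gives $\E_{w_0}\zeta\le\lambda^{-1}\log\Phi(w_0)\le t_0:=V(w_0)/\lambda$. From \eqref{eq:sde} and Wald's identity $\E\nrm{B(\zeta)}^2=d\,\E\zeta$,
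\[
\rho=\E_{w_0}\nrm{w(\zeta)-w_0}\le\Gamma t_0+\sqrt{2dt_0/\beta},
\qquad\text{so}\qquad
F(w_0)\le\eps+\Gamma\rho\le\eps+2\Gamma^2t_0+\frac d{2\beta}.
\]
Consequently
\[
HF(w_0)\beta K=O\big(H\eps\beta K+V(w_0)H\Gamma^2\beta^2K^2+HdK\big),\qquad \Gamma^2=O\big(\bar B^2(1+\nrm{w_0}^{2s})\big).
\]
For $\eps\le1$, our bound \eqref{eq:T} is therefore at most a universal constant times \eqref{eq:theirs}. For larger $\eps$ the same holds up to logarithms, since $\eps\beta=\widetilde\Theta(d)$ in their statement.

\end{document}
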